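# Convergence of the BFGS Method under a Step Size Rule without Sufficient Decrease

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohn's step size rule backtracks from the unit step by quadratic interpolation and accepts any decrease of the objective, however small. Its convergence theorem assumes that the steps tend to zero, and says nothing if the search directions tend to infinity. We remove both limitations for the BFGS method on two classes of convex functions. From every starting point and positive definite starting matrix, the iterates converge to a minimizer if the objective is real analytic and convex, attains its minimum and grows at most quadratically. The same holds if it is strongly convex with a locally Lipschitz gradient. In that case we give an explicit linear rate, and the convergence is superlinear if the Hessian is Lipschitz near the minimizer. Neither an Armijo nor a Wolfe condition is used. Examples show that the growth condition cannot be omitted and that the results do not extend to steepest descent.

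**Key words.** Unconstrained optimization, step size rule, BFGS method, simple decrease, global convergence

## 1. Introduction

The Broyden–Fletcher–Goldfarb–Shanno (BFGS) method for the problem

$$\text{minimize } f(x),\qquad x\in R^n,$$

has the following form, where $g_i=\nabla f(x_i)$.

**Main algorithm.**

*Step 0.* Choose $x_0\in R^n$ and a symmetric positive definite matrix $S_0$. Put $i:=0$.

*Step 1.* Stop if $g_i=0$.

*Step 2.* Put $d_i:=-S_ig_i$.

*Step 3.* Choose a step size $\alpha_i>0$.

*Step 4.* Put $p_i:=\alpha_id_i$, $x_{i+1}:=x_i+p_i$, $q_i:=g_{i+1}-g_i$ and

$$S_{i+1}:=\Big(I-\frac{p_iq_i^T}{p_i^Tq_i}\Big)S_i\Big(I-\frac{q_ip_i^T}{p_i^Tq_i}\Big)+\frac{p_ip_i^T}{p_i^Tq_i}.\tag{1}$$

Increase $i$ by one and return to Step 1.

Rohn [1] proposed a parameter-free rule for Step 3, recalled in Section 2. His main result [1, Theorem 3.1] allows any $f\in C^1$ and any descent directions. It states that if

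$$x_{i+1}-x_i\to0,\tag{2}$$

then

$$d_*^T\nabla f(x_*)=0\tag{3}$$

at every accumulation point $(x_*,d_*)$ of $\{(x_i,d_i)\}$. The hypothesis (2) cannot be checked in advance, and (3) need not imply stationarity. Rohn reports good numerical behavior with BFGS, but gives no result on convergence of that method to a stationary point.

The standard BFGS theory does not fill this gap. Powell [2] proved convergence for smooth convex functions under the Armijo and Wolfe conditions. Byrd and Nocedal [3] treated Armijo backtracking for strongly convex functions. Explicit rates were obtained in [4], [5] for strongly convex functions and in [6] for convex ones, and Xie [7] covers several nonsmooth convex classes. All these results require each step to achieve a *sufficient* decrease of $f$. Rohn's rule guarantees no such decrease, and a single interpolation may shorten the step by an arbitrarily large factor.

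We show that BFGS converges nevertheless. For the two classes of functions named in the abstract, (2) becomes a conclusion, and (3) is strengthened to convergence of the whole sequence to a minimizer (Theorems 3.2 and 3.3). Nothing is assumed about $\{x_i\}$, $\{d_i\}$ or $\{S_i\}$. To our knowledge, these are the first global convergence theorems for BFGS under a rule that accepts every decrease. They do not cover nonconvex functions or other directions. Some restriction on the directions is unavoidable (Example 3.1), and the DFP method can fail on strongly convex functions even under the strong Wolfe conditions [8].

Section 2 describes the rule and its interaction with the update (1). Section 3 proves a general convergence result (Theorem 3.1), then the two theorems on the rule, and closes with examples. The use of traces and determinants is due to Powell [2] and Byrd and Nocedal [3]. We combine it with an identity, (10) below, which limits how fast the normalized search direction can change.

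## 2. The rule

Norms are Euclidean. We write $B_i=S_i^{-1}$ and

$$D(z,x)=f(z)-f(x)-\nabla f(x)^T(z-x),$$

$$\sigma_i=-d_i^Tg_i,\quad \delta_i=\alpha_i\sigma_i,\quad \tau_i=p_i^Tq_i,\quad r_i=\tau_i/\delta_i,\quad \Delta_i=f(x_i)-f(x_{i+1}).$$

Thus

$$D(x_{i+1},x_i)=\delta_i-\Delta_i,\qquad D(x_i,x_{i+1})=\tau_i-\delta_i+\Delta_i.\tag{4}$$

The idea behind our results is as follows. If $f$ is strictly convex and a long step gains almost nothing, then $r_i>1$ by (4). The update multiplies $\det B_i$ by $r_i/\alpha_i$, so for $\alpha_i\le1$ such a step increases the determinant. The trace of $B_i$, however, grows at most linearly. Unproductive steps can therefore be frequent only if other steps, which stop short of the line minimizer, bring the determinant down again. Most of the work lies in controlling these short steps.

**Step Size Rule 2.1** (Rohn [1]).

*Step 3.1.* Put $\beta:=1$.

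*Step 3.2.* If $f(x_i+\beta d_i)<f(x_i)$, accept $\alpha_i:=\beta$.

*Step 3.3.* Otherwise replace $\beta$ by $\beta'=\beta^2\sigma_i/\big(2D(x_i+\beta d_i,x_i)\big)$ and repeat Step 3.2.

In [1], $\beta$ is accepted when the denominator of $\beta'$ vanishes or $\beta/\beta'<2$. This means $D(x_i+\beta d_i,x_i)<\beta\sigma_i$, which is the test in Step 3.2.

Our general theorem concerns step sizes for which, with a constant $c>0$ and for all $i$,

$$0<\alpha_i\le1,\qquad f(x_{i+1})\le f(x_i),\tag{5}$$

$$\alpha_i\ge c\min\{1,\ \sigma_i/\|d_i\|^2\}.\tag{6}$$

**Proposition 2.1.** Let $f\in C^1$ and $\sigma_i>0$. Then Rule 2.1 terminates, and (5) holds. If $D(z,x_i)\le\frac L2\|z-x_i\|^2$ for all $z$ on the segment from $x_i$ to $x_i+d_i$, where $L>0$, then

$$\alpha_i\ge\min\{1,\ \sigma_i/(L\|d_i\|^2)\}.\tag{7}$$

*Proof.* A rejected $\beta$ has $D(x_i+\beta d_i,x_i)\ge\beta\sigma_i$, so $0<\beta'\le\beta/2$. All small positive $\beta$ pass the test, which gives termination (as in [1]) and (5). The bound on $D$ gives $\beta'\ge\sigma_i/(L\|d_i\|^2)$ at each execution of Step 3.3. ∎

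To describe the effect of a step on the matrices, put

$$u_i=S_ig_i/\sigma_i,\qquad P_i=S_i-\sigma_iu_iu_i^T.$$

Then $g_i^Tu_i=1$, $d_i=-\sigma_iu_i$ and $p_i=-\delta_iu_i$.

**Proposition 2.2.** Let $S_i$ be positive definite, $\tau_i>0$ and $g_i,g_{i+1}\ne0$. Then $S_{i+1}$ is positive definite, $P_i$ and $P_{i+1}$ are positive semidefinite, and

$$\operatorname{tr}B_{i+1}=\operatorname{tr}B_i-\frac{\|g_i\|^2}{\sigma_i}+\frac{\|q_i\|^2}{\tau_i},\qquad \det B_{i+1}=\frac{r_i}{\alpha_i}\det B_i,\tag{8}$$

$$r_i\sigma_{i+1}\ge(1-r_i)^2\delta_i,\tag{9}$$

$$P_{i+1}+\sigma_{i+1}(u_{i+1}-u_i)(u_{i+1}-u_i)^T=P_i+\tau_iu_iu_i^T.\tag{10}$$

*Proof.* Positive definiteness and (8) are the classical properties of the update [2], [3], written with $B_ip_i=-\alpha_ig_i$. Since $B_{i+1}p_i=q_i$, the Cauchy–Schwarz inequality gives

$$(r_i-1)^2\delta_i^2=(g_{i+1}^Tp_i)^2\le(g_{i+1}^TS_{i+1}g_{i+1})(p_i^TB_{i+1}p_i)=\sigma_{i+1}r_i\delta_i,$$

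which is (9). For $k\in\{i,i+1\}$ and any vector $w$, expansion shows that

$$(I-wg_k^T)S_k(I-g_kw^T)=P_k+\sigma_k(u_k-w)(u_k-w)^T.\tag{11}$$

Taking $w=u_k$ shows that $P_k$ is positive semidefinite. Now let $U=I-u_ig_{i+1}^T$. From $g_{i+1}^Tu_i=1-r_i$ we get $Up_i=r_ip_i=-\tau_iu_i$, and hence

$$U(I-p_iq_i^T/\tau_i)=U+u_iq_i^T=I-u_ig_i^T.$$

Multiply (1) by $U$ on the left and by $U^T$ on the right. Applying (11) with $w=u_i$ to both sides gives (10). ∎

We shall work under the following assumption.

**(A)** The function $f$ is convex on $R^n$ and has a locally Lipschitz gradient. The set $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded, and $f$ is strictly convex on $\Omega$.

Under (A) there is a unique minimizer $x_*$. Let $h$ be the diameter of $\Omega$, let $G=\max_\Omega\|\nabla f\|$, and let $\Omega_\rho$ be the set of points within distance $\rho$ of $\Omega$. By compactness, for each $\eta>0$ there is an $\omega(\eta)>0$ such that

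$$D(z,x)\ge\omega(\eta)\qquad\text{if }x,z\in\Omega,\ \|z-x\|\ge\eta.\tag{12}$$

If (5) holds, the iterates stay in $\Omega$ and $\tau_i>0$, so the algorithm is well defined.

**Proposition 2.3.** Assume (A) and (5). Let $\rho>0$, and let $L\ge2G/\rho$ be a Lipschitz constant of $\nabla f$ on $\Omega_\rho$. Then

$$\|q_i\|^2\le2L\,D(x_i,x_{i+1})\le2L\tau_i.\tag{13}$$

*Proof.* This is a local form of a standard inequality [9, Theorem 2.1.5]. The point $w=x_i+q_i/L$ lies in the convex set $\Omega_\rho$, so

$$f(x_{i+1})+g_{i+1}^T(w-x_{i+1})\le f(w)\le f(x_i)+g_i^Tq_i/L+\|q_i\|^2/(2L).$$

Rearranging gives the first inequality. The second holds because the two quantities in (4) are nonnegative and sum to $\tau_i$. ∎

## 3. Convergence properties

For convex $f$ the algorithm can stop only at a minimizer, so we consider infinite runs only. We begin with a result that does not depend on how the step sizes are computed.

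**Theorem 3.1.** Assume (A). Let the step sizes of the main algorithm satisfy (5) and (6), and let $\bar r=\sup_ir_i$ be finite. Then $x_i\to x_*$.

*Proof.* If $\liminf\|g_i\|=0$, then a subsequence tends to $x_*$. Monotonicity gives $f(x_i)\to f(x_*)$, and hence $x_i\to x_*$. We therefore assume $\inf_i\|g_i\|>0$ and derive a contradiction.

Fix an $L$ for which (13) holds. Note that $\|u_i\|\ge1/G$, since $g_i^Tu_i=1$. Put

$$v_i=\|u_{i+1}-u_i\|,\qquad V_N=\sum_{i<N}v_i,\qquad T_N=\sum_{i<N}\delta_i\|u_i\|^2.$$

We shall prove both $\liminf T_N/N>0$ and $T_N=o(N)$.

*(a) A lower bound on $T_N$.* Summing the trace formula (8) and using (13), we obtain

$$\operatorname{tr}B_N=O(N),\qquad\sum_{i\le N}1/\sigma_i=O(N).\tag{14}$$

Hence there is a fixed positive lower bound on $\sigma_i$ which, for every $N$, holds for at least half of the indices $i<N$. Condition (6) can be written as

$$\delta_i\ge c\min\{\sigma_i,\ \|u_i\|^{-2}\}.\tag{15}$$

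Thus $\delta_i\|u_i\|^2\ge c\min\{\sigma_i/G^2,1\}$, and $\liminf T_N/N>0$.

*(b) Summation by parts.* Let $\Gamma:\nabla f(\Omega)\to R^n$ be a map with Lipschitz constant $\Lambda$ such that $\|x-\Gamma(\nabla f(x))\|\le\ell$ on $\Omega$. The vectors $w_i=x_i-\Gamma(g_i)$ satisfy

$$\delta_iu_i=w_i-w_{i+1}+\Gamma(g_i)-\Gamma(g_{i+1}),$$

and

$$\sum_{i<N}(w_i-w_{i+1})^Tu_i=w_0^Tu_0-w_N^Tu_N+\sum_{i<N}w_{i+1}^T(u_{i+1}-u_i)\le2\ell(\|u_0\|+V_N).$$

By (13), $\|q_i\|^2\|u_i\|^2\le2Lr_i\,\delta_i\|u_i\|^2$. The Cauchy–Schwarz inequality therefore yields

$$T_N\le2\ell(\|u_0\|+V_N)+\Lambda\Big(2L\,T_N\sum_{i<N}r_i\Big)^{1/2}.\tag{16}$$

The constant map $\Gamma\equiv x_0$ has $\ell=h$ and $\Lambda=0$, so $T_N\le2h(\|u_0\|+V_N)$. On the other hand, taking traces in (10) and summing gives

$$\sum_{i<N}\sigma_{i+1}v_i^2\le\operatorname{tr}P_0+\bar r\,T_N.$$

With (14) it follows that, for some constant $C$,

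$$V_N^2\le\Big(\sum_{i<N}\frac1{\sigma_{i+1}}\Big)\Big(\sum_{i<N}\sigma_{i+1}v_i^2\Big)\le CN(1+V_N).$$

Consequently

$$V_N=O(N),\qquad T_N=O(N).\tag{17}$$

*(c) A corrected determinant.* Fix $K\ge2h$ and put

$$\Psi_i=\log\det B_i+\log(K+\|d_i\|),\qquad\theta_i=\Psi_{i+1}-\Psi_i.$$

Write $\theta_i^\pm=\max\{\pm\theta_i,0\}$. We claim that

$$\limsup_{N\to\infty}\frac1N\sum_{i<N}\theta_i^+\le\frac hK.\tag{18}$$

We have $e^{\Psi_N}\le K(\operatorname{tr}B_N)^n+G(\operatorname{tr}B_N)^{n-1}$, so $\limsup\Psi_N/N\le0$ by (14). It therefore suffices to prove (18) with $\theta_i^-$ in place of $\theta_i^+$. By (8),

$$e^{\theta_i}=\frac{r_iK+r_i\|d_{i+1}\|}{\alpha_iK+\|p_i\|}\ge\frac{r_i}{\alpha_i+h/K}.\tag{19}$$

If $r_i\ge1$, then $\alpha_i\le1$ gives $\theta_i^-\le h/K$.

It remains to treat $J=\{i:r_i<1\}$, which we may assume infinite. For $i\in J$, (4) gives $D(x_i,x_{i+1})<\Delta_i$. Since $\Delta_i\to0$, (12) shows that $p_i\to0$, and hence $\delta_i\to0$, along $J$.

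Let $\lambda_i=\min\{1,\|u_{i+1}\|/\|u_i\|\}$. By (9),

$$r_i\|d_{i+1}\|\ge(1-r_i)^2\delta_i\|u_{i+1}\|\ge(1-r_i)^2\lambda_i\|p_i\|\ge\lambda_i\|p_i\|-2r_ih.$$

As $K\ge2h$, the equality in (19) gives $e^{\theta_i}\ge\lambda_i/(1+K/\|d_i\|)$. Thus

$$\theta_i^-\le\log\frac1{\lambda_i}+\log\Big(1+\frac K{\sigma_i\|u_i\|}\Big).\tag{20}$$

Given $\varepsilon>0$, choose $M\ge\max\{K/\varepsilon,1/G\}$ so large that $\log(Ga)\le\varepsilon(a-1/G)$ for all $a\ge M$. By convexity in $b$, we then have $\log(a/b)\le\varepsilon(a-b)$ whenever $a\ge M$ and $1/G\le b\le a$. If $\|u_i\|\ge M$, then (20) yields

$$\theta_i^-\le\varepsilon(v_i+1/\sigma_i).\tag{21}$$

If there are infinitely many $i\in J$ with $\|u_i\|<M$, then $\sigma_i\to0$ along them, by (15) and $\delta_i\to0$. For these indices (20) gives

$$\theta_i^-\le\log(GM)+\log(1+KG/\sigma_i)=o(1/\sigma_i).$$

Hence (21) holds for all but finitely many $i\in J$. Since $\varepsilon$ is arbitrary, (14) and (17) give $\sum_{i\in J,\,i<N}\theta_i^-=o(N)$. This proves (18).

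*(d) The mean of the $r_i$ tends to zero.* Call an index set *negligible* if it has $o(N)$ elements below $N$. For $\eta>0$ let

$$I_\eta=\{i: r_i\ge\alpha_i+2\eta\}.$$

If $K\ge\max\{2h,h/\eta\}$, then (19) gives $\theta_i\ge\log\frac{1+2\eta}{1+\eta}>0$ on $I_\eta$. Neither this bound nor $I_\eta$ depends on $K$. Letting $K\to\infty$ in (18), we find that every $I_\eta$ is negligible.

Suppose that $\|p_i\|\ge\eta$ and that $i$ is so large that $\Delta_i\le\omega(\eta)/2$. Then (4), (12) and $\delta_i\le Gh$ give

$$r_i\ge1+\frac{\omega(\eta)}{2Gh}\ge\alpha_i+\frac{\omega(\eta)}{2Gh}.$$

So $\{i:\|p_i\|\ge\eta\}$ is negligible too. Outside this set, $\alpha_i=\delta_i/\sigma_i\le G\eta/\sigma_i$. As $\eta$ is arbitrary, (14) and $\alpha_i\le1$ give $\sum_{i<N}\alpha_i=o(N)$. Finally, for each $\eta>0$,

$$\sum_{i<N}r_i\le\sum_{i<N}\alpha_i+2\eta N+\bar r\,\big|I_\eta\cap[0,N)\big|.$$

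Therefore $\sum_{i<N}r_i=o(N)$.

*(e) The contradiction.* By strict convexity, $\nabla f$ is one-to-one on the compact set $\Omega$, so its inverse is continuous on $\nabla f(\Omega)$. By the Weierstrass approximation theorem, for every $\ell>0$ there is a polynomial map $\Gamma$ with the properties required in (b). By (17) and (d), the last term in (16) is then $o(N)$. Hence

$$\limsup T_N/N\le2\ell\,\limsup V_N/N.$$

The last upper limit is finite and $\ell$ is arbitrary. Thus $T_N=o(N)$, contrary to (a). ∎

**Comment.** Since $r_i=1-d_i^Tg_{i+1}/d_i^Tg_i$, the Wolfe curvature condition is a positive *lower* bound on $r_i$. Theorem 3.1 needs no such bound. Its upper bound on $r_i$ is often automatic. For instance, if $\nabla f$ has a global Lipschitz constant $L$, the steps $\alpha_i=\min\{1,\sigma_i/(L\|d_i\|^2)\}$ satisfy (5), (6) and $r_i\le1$. We do not know whether the bound on $r_i$, or strict convexity, can be omitted in general.

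For analytic functions both can be omitted, and the Hessian may be singular.

**Theorem 3.2.** Let $f$ be real analytic and convex on $R^n$, and let it attain its minimum. For any $x_0$ and positive definite $S_0$, the main algorithm converges to a minimizer of $f$ in each of the following cases:

(i) the step sizes satisfy (5) and (6);

(ii) the step sizes come from Rule 2.1, and $f(x)\le C_0(1+\|x\|^2)$ on $R^n$ for some constant $C_0$.

In particular, (2) and (3) hold.

*Proof.* We first reduce to (A). The substitution $x=S_0^{1/2}\tilde x$ preserves the algorithm, the rule and the hypotheses, up to the values of $c$ and $C_0$. So let $S_0=I$.

By convexity and analyticity, the line through two minimizers consists of minimizers. The minimizers thus form an affine space $\bar x+Y$. For $y\in Y$, $x\in R^n$ and all real $t$,

$$f(\bar x)=f(\bar x+ty)\ge f(x)+\nabla f(x)^T(\bar x+ty-x),$$

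so every gradient lies in $Y^\perp$. By induction, $S_i$ maps $Y^\perp$ into itself, and the iteration is the main algorithm for the restriction of $f$ to $x_0+Y^\perp$. This restriction has exactly one minimizer.

We may therefore assume that the minimizer is unique, so that all level sets are bounded. Then $f$ is affine on no line, and by analyticity on no segment. Hence (A) holds.

In case (ii), $D(z,x)/\|z-x\|^2$ is bounded over $x\in\Omega$ and $z\ne x$. This follows from smoothness when $\|z-x\|\le1$, and from the growth condition otherwise. By Proposition 2.1, (5) and (6) hold. In view of Theorem 3.1, it remains to bound $r_i$ in case (i).

For $x\in\Omega$ and a unit vector $v$, the function $\varphi(t)=v^T\nabla^2f(x+tv)v$ is nonnegative, analytic and not identically zero. So some derivative $\varphi^{(k)}(0)$, $k\ge0$, is nonzero. By compactness there are $m$ and $a>0$, independent of $(x,v)$, with

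$$\sum_{k\le m}|\varphi^{(k)}(0)|/k!\ge a.$$

For $0<t\le1$ put $\pi(s)=\sum_{k\le m}\varphi^{(k)}(0)t^ks^k/k!$. The sum $\nu$ of the absolute values of its coefficients satisfies $\nu\ge at^m$. By Taylor's theorem and the equivalence of norms on polynomials of degree at most $m$, there are $C,b>0$, independent of $(x,v,t)$, such that

$$|\varphi(ts)-\pi(s)|\le Ct^{m+1}\quad(0\le s\le1),\qquad\int_0^1(1-s)|\pi(s)|\,ds\ge b\nu.$$

Take $x=x_i$, $t=\|p_i\|$ and $v=p_i/t$. If $t\le t_0:=\min\{1,ab/(2C)\}$, then $Ct^{m+1}\le b\nu/2$. Since $\varphi\ge0$, we get

$$\delta_i\ge D(x_{i+1},x_i)=t^2\int_0^1(1-s)\varphi(ts)\,ds\ge t^2b\nu/2,$$

$$\tau_i=t^2\int_0^1\varphi(ts)\,ds\le t^2\nu(1+b/2).$$

So $r_i\le1+2/b$. If $t>t_0$, then $\delta_i\ge\omega(t_0)$ and $\tau_i\le2Gh$. Thus $\{r_i\}$ is bounded. ∎

Under strong convexity, Rule 2.1 needs neither analyticity nor a growth condition, and a direct argument gives a rate.

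**Theorem 3.3.** Assume (A), and let $D(z,x)\ge\frac\mu2\|z-x\|^2$ for all $x,z\in\Omega$, where $\mu>0$. Let $L\ge\mu$ be a Lipschitz constant of $\nabla f$ on $\Omega_{2G/\mu}$. Put $\kappa=L/\mu$ and

$$\psi_i=\operatorname{tr}\frac{B_i}{4L}-\log\det\frac{B_i}{4L}-n.$$

Then the main algorithm with Rule 2.1 satisfies, for all $N$,

$$f(x_N)-f(x_*)\le\big(f(x_0)-f(x_*)\big)\exp\Big(\frac{\psi_0}{8\kappa^2}-\frac N{32\kappa^{5/2}}\Big).\tag{22}$$

In particular $x_i\to x_*$, and (2) and (3) hold. If moreover $f$ has a Lipschitz Hessian near $x_*$, then $\alpha_i=1$ for all large $i$, and $\|x_{i+1}-x_*\|=o(\|x_i-x_*\|)$.

*Proof.* The quantity $\psi_i$ is a scaled form of the potential of [3]. It is nonnegative because $\log t\le t-1$. Fix $i$ and put

$$F_i=f(x_i)-f(x_*),\qquad X=\frac{\|g_i\|^2}{L\sigma_i},\qquad Z=\frac{\alpha_i\delta_i}{D(x_{i+1},x_i)},\qquad\xi=\frac{D(x_i,x_{i+1})}{\tau_i}.$$

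By (13), $D(x_i,x_{i+1})\ge\tau_i^2/(2L\|p_i\|^2)$. Multiplying this by $D(x_i,x_{i+1})\ge\mu\|p_i\|^2/2$ gives $\xi\ge1/(2\sqrt\kappa)$. By (4), $\alpha_i/r_i=Z(1-\xi)$. Hence (8) and (13) yield

$$\psi_{i+1}-\psi_i\le-\frac X4+\frac\xi2+\log Z+\log(1-\xi)\le\log Z-\frac X4-\frac1{4\sqrt\kappa}.\tag{23}$$

We claim that

$$\log Z-X/4\le8\kappa^2\Delta_i/F_i.\tag{24}$$

This is clear for $Z\le1$, so let $Z>1$. Strong convexity and $\sigma_i\le\|g_i\|\|d_i\|$ give

$$Z\le\frac{2\sigma_i}{\mu\|d_i\|^2}\le\min\Big\{\frac{2G}{\mu\|d_i\|},\ 2\kappa X\Big\}.\tag{25}$$

Thus $\|d_i\|<2G/\mu$, and the segment from $x_i$ to $x_i+d_i$ lies in $\Omega_{2G/\mu}$. By (7) and (25),

$$\alpha_i\ge\min\{1,Z/(2\kappa)\}.$$

Strong convexity also gives $F_i\le\|g_i\|^2/(2\mu)=\kappa\sigma_iX/2$, while (4) gives $\Delta_i=\alpha_i\sigma_i(1-\alpha_i/Z)$. Therefore

$$\kappa^2\Delta_i/F_i\ge2\kappa\alpha_i(1-1/Z)/X.\tag{26}$$

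If $Z\le2\kappa$, the right side of (26) is at least $(Z-1)/X$. Then (24) follows from

$$X/4+(Z-1)/X\ge\sqrt{Z-1}\ge\log Z.$$

If $Z>2\kappa$, then $\alpha_i=1$ and the right side of (26) is at least $\kappa/X$. By (25), $\log t\le t-1$ and $\log16<3$,

$$\log Z\le\log(2\kappa X)=\log\frac{8\kappa}X+2\log\frac X8+\log16\le\frac{8\kappa}X+\frac X4.$$

This proves (24). Summing (23) and using $\psi_N\ge0$, we obtain

$$8\kappa^2\sum_{i<N}\Delta_i/F_i\ge N/(4\sqrt\kappa)-\psi_0.$$

Since $F_{i+1}\le F_i\exp(-\Delta_i/F_i)$, (22) follows. As $F_i\ge\frac\mu2\|x_i-x_*\|^2$, we also have $\sum_i\|x_i-x_*\|<\infty$.

For the last assertion, let $H=\nabla^2f(x_*)$, which is positive definite. The Lipschitz property gives $\sum_i\|q_i-Hp_i\|/\|p_i\|<\infty$. By [3, Theorem 3.2], this condition and $\tau_i>0$ imply that $\{B_i\}$ and $\{S_i\}$ are bounded and that $\|(B_i-H)p_i\|=o(\|p_i\|)$. Hence $d_i\to0$ and

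$$f(x_i+d_i)-f(x_i)=-d_i^TB_id_i+\tfrac12d_i^THd_i+o(\|d_i\|^2)=-\tfrac12d_i^THd_i+o(\|d_i\|^2).$$

So the unit step is eventually accepted. From then on $g_{i+1}=q_i-B_ip_i$, and

$$\mu\|x_{i+1}-x_*\|\le\|g_{i+1}\|=o(\|p_i\|).$$

The assertion follows from $\|p_i\|\le\|x_{i+1}-x_*\|+\|x_i-x_*\|$. ∎

**Comment.** Theorem 3.3 applies to the function $\exp(x_1^2+5x_2^2)+x_1^2+80x_2^2$ used in the experiment of [1], and proves superlinear convergence there from every start. With the Armijo test, Rodomanov [4] obtains a linear rate governed by $\kappa^2$, compared with $\kappa^{5/2}$ in (22). We do not claim that our exponent is optimal.

**Example 3.1** (steepest descent). This is a textbook construction, cf. [10, Section 1.2]. Let $f$ be even on $R$, with $f'(x)=2x$ on $[0,1]$ and $f'(x)=(3x+1)/2$ for $x\ge1$. It is strongly convex with a Lipschitz derivative. With $d_i=-g_i$ and $x_0=2$, Rule 2.1 always accepts the unit step, and $x_i=(-1)^i(1+2^{-i})$. Then $d_ig_i\to-4$, so (3) fails. Thus (2) cannot be deleted from Rohn's theorem for arbitrary directions.

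**Example 3.2** (the growth condition in Theorem 3.2(ii)). Apply the main algorithm with Rule 2.1 to $f(x)=x^4-x$. Suppose that

$$-1/25\le x_i<0,\qquad0<B_i\le48x_i^2.\tag{27}$$

Then $1\le-g_i\le2$ and $d_i\ge1/(48x_i^2)>13$. Hence

$$D(x_i+d_i,x_i)=d_i^2(d_i^2+4x_id_i+6x_i^2)\ge d_i^4/2>2d_i\ge\sigma_i.$$

The unit step is rejected, and

$$0<p_i\le2/d_i^2\le4608\,x_i^4\le|x_i|/2.$$

It follows that $B_{i+1}=q_i/p_i\le12x_i^2\le48x_{i+1}^2$, so (27) persists. From any start satisfying (27), the iterates increase to a nonpositive limit, where $f'\le-1$. Here (2) holds, yet the limit is not stationary.

**Example 3.3** (the upper bound in (5)). The bound $\alpha_i\le1$ in Theorem 3.1 cannot be relaxed to $\alpha_i\le a$, where $a=2\sin(\pi/5)<1.18$.

Let $Q$ be the rotation of $R^2$ through $2\pi/5$, so that $Q+Q^T=(2-a^2)I$. Take $x_0\ne0$, and for all integers $i$ put $x_i=Q^ix_0$ and $g_i=Q^ig_0$, where $g_0$ is defined by

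$$g_0^Tp_0=-1,\qquad g_0^Tp_{-1}=a-1.$$

The inequality $g_i^T(x_k-x_i)<0$ holds for the two neighbors $x_k$ of $x_i$ in this pentagon, and hence for all four other vertices. For small $\varepsilon>0$, the strongly convex function

$$\max_{0\le i\le4}\{g_i^T(x-x_i)+\varepsilon\|x-x_i\|^2\}$$

therefore equals its $i$-th term near $x_i$. Convolution with a narrow radial mollifier gives a smooth strongly convex $f$ with $\nabla f(x_i)=g_i$ and with equal values at the vertices.

Define a positive definite matrix $B_0$ by

$$p_0^TB_0p_0=p_{-1}^TB_0p_{-1}=a,\qquad p_0^TB_0p_{-1}=a-a^2.$$

Since $g_{-1}^Tp_0=g_0^Tp_1=a^2-a-1$, taking inner products with $p_0$ and $p_{-1}$ shows that $B_0p_0=-ag_0$ and $B_0p_{-1}=q_{-1}$. So the step size $a$ leads from $x_0$ to $x_1$, with $r_0=a$. By (8), the symmetric matrices $B_1$ and $QB_0Q^T$ have the same determinant. Both map $p_0$ to $q_0$, and $p_0^Tq_0>0$, so they coincide. By induction, BFGS with $\alpha_i\equiv a$ circles the pentagon forever, although $f$ never increases, (6) holds and $r_i\equiv a$.
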